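# UNAVOIDABLE OUTLIERS OF SELF-COUPLED COVARIANCE MATRICES WITH HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_d=n^{-1}\sum_\ell T_\ell X_\ell X_\ell^{\mathsf T}$ with $n/d\to\phi$. Each weight $T_\ell\in[0,1]$ has a prescribed nonzero limit law and is computed by a deterministic gate from an independent label and $q$ linear projections of $X_\ell$. For Gaussian samples and a fixed gate, the effective outlier theory allows at most $q$ right outliers. We take i.i.d. coordinates with a regular symmetric density of tail index $\alpha\in(2,4)$, such as Student's, and ask whether zero weights can preserve this conclusion by discarding the samples with large entries. If $q=o(\log d)$ they cannot: every gate leaves at least $d^{2-\alpha/2-o(1)}$ eigenvalues above any fixed level. For $3\le\alpha<4$ we determine the smallest attainable value of $\|M_d\|$ to leading order, for every $q$. In that range, for zero–one weights with active fraction $\pi$, all right outliers can be removed if and only if $\liminf q/\log d\ge(4-\alpha)/\sqrt{\phi\pi}$. For $2<\alpha<3$ the norm is at least of order $d^{(6-2\alpha)/(2\alpha+q)}$, and this order is attained when a positive fraction of the weights vanish.

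*Mathematics Subject Classification (2020).* Primary 60B20; Secondary 60E15, 62H25.

*Keywords.* Weighted sample covariance matrices; spectral outliers; heavy tails; zero weights; shift inequalities.

## 1. Introduction

The bulk of a sample covariance spectrum is determined by two moments of the entries, but its right edge is more fragile. Without a fourth moment the largest eigenvalue is almost surely unbounded [3], and for regularly varying tails of index $\alpha\in(2,4)$ it has order $d^{4/\alpha-1}$ [2]. The cause is a vanishing fraction of samples that contain an entry of size $\sqrt d$ or more.

In a self-coupled matrix, each sample is weighted by a function of $q$ of its own projections. Ben Arous, Gheissari, Huang and Jagannath [4] described the outliers for Gaussian mixtures. Petkov [13] admitted weights that are exactly zero, proved that there are at most $q$ right outliers and no spurious ones, and showed that the $q$ summary coordinates need not be Gaussian. The remaining noise is Gaussian in both works. Since a zero weight deletes its sample, one may hope that suitable gates extend these conclusions below four moments. We show that no gate of fixed dimension does so for regular power-law densities. For $3\le\alpha<4$ we find the optimal spectral norm at each $q$, and the exact multiple of $\log d$ at which the outliers can be made to disappear. For $\alpha<3$ a second obstruction appears: two large entries of one sample can cancel in the projection.

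Péché [12] treats positive weights depending on a projection, for Gaussian and sub-Gaussian samples. Diaconu [8] and Han [10] determine the outliers produced by single entries in unweighted matrices of tail index four. Rebrova and Vershynin [14] restore the order of the norm by deleting a submatrix chosen with access to every entry. Lower bounds for Johnson–Lindenstrauss maps [11] suggest the scale $\log d$, but they concern norm estimation for worst-case vectors. We know of no earlier lower bound on heavy-tail outliers that holds for all gates of a given dimension.

The proof has three parts. Section 3 proves a shift inequality with the Gaussian constant for arbitrary projections of the noise. Sections 4–5 use it to find large entries that keep their weight, and convert these entries into eigenvalues. Sections 6–7 construct gates that attain the bounds.

**Scope.** The statements are asymptotic, with $n/d\to\phi$. Weights are bounded and nonnegative. A gate may depend on $d$ but may not be fitted to the samples. The sharp results concern centred samples, and Section 8 transfers the obstruction to mixtures. Some regularity of the noise is necessary (Section 9.2). For $2<\alpha<3$ we do not determine the sharp constant in the threshold.

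## 2. Model and main theorem

Fix $\phi>0$ and $\alpha\in(2,4)$, and put $\beta=\alpha/2-1\in(0,1)$. Let $\xi$ have variance one and an even $C^1$ density $f$ such that, for some $C_f,J\ge1$,

$$C_f^{-1}(1+|y|)^{-\alpha-1}\le f(y)\le C_f(1+|y|)^{-\alpha-1},\qquad |f'(y)|\le Jf(y).\tag{2.1}$$

The normalized Student law with $\alpha$ degrees of freedom is an example. Let $X=[X_1\cdots X_n]\in\mathbb R^{d\times n}$ have i.i.d. entries distributed as $\xi$, with $n/d\to\phi$. Let the labels $b_\ell$ be i.i.d. uniform on $[0,1]$ and independent of $X$.

A *gate of dimension $q$* consists of a deterministic $L\in\mathbb R^{d\times q}$ with orthonormal columns and a Borel function $h:[0,1]\times\mathbb R^q\to[0,1]$. Set

$$T_\ell=h(b_\ell,L^{\mathsf T}X_\ell),\qquad M_d=\frac1n\sum_{\ell=1}^nT_\ell X_\ell X_\ell^{\mathsf T},\tag{2.2}$$

and let $N_d(z)$ count the eigenvalues of $M_d$ above $z$. Any Borel function of the label and of at most $q$ linear forms can be written in this way.

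Fix a probability measure $\mu$ on $[0,1]$, normalized so that $1\in\operatorname{supp}\mu$, and put $\pi=\mu((0,1])$. A sequence of gates is *admissible* if the law of $T_1$ converges weakly to $\mu$.

For deterministic weights with empirical law tending to $\mu$, and i.i.d. centred entries of variance one, the spectral distribution converges to a measure $\nu$ depending only on $\phi$ and $\mu$ [15]. Define

$$\zeta(m)=\frac1{\phi m}+\int\frac{t}{1-mt}\,\mu(dt),\qquad 0<m<1.\tag{2.3}$$

This function is strictly convex. Let $(0,m_*)$ be the maximal interval on which it decreases. By [16, Theorems 4.1–4.2],

$$\lambda_+:=\sup\operatorname{supp}\nu=\inf\zeta,\qquad \int\frac{\nu(dy)}{\zeta(m)-y}=\phi m\quad(0<m<m_*).\tag{2.4}$$

Put

$$s_*=\frac1{m_*}-1,\qquad \Lambda(s)=\inf_{0<m<1/(1+s)}\zeta(m)\quad(s\ge0).\tag{2.5}$$

The function $\Lambda$ is continuous and equals $\lambda_+$ on $[0,s_*]$. For $s>s_*$ it equals $\zeta(1/(1+s))$ and is strictly increasing, and $\Lambda(s)\sim s/\phi$ as $s\to\infty$. If $\mu$ has an atom at one, then $s_*>0$. We write "w.h.p." for "with probability tending to one".

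**Theorem 2.1** (Optimal gates). *Let $1\le q=q_d\le d$, and put*

$$s_d=\frac{(4-\alpha)\log d}{q},\qquad t_d=d^{(3-\alpha)/(2\alpha+q)}.\tag{2.6}$$

*Every admissible sequence of gates of dimension $q$ satisfies (1)–(3).*

1. $\|M_d\|\ge(1-o_{\mathbb P}(1))\Lambda(s_d)$.

2. *Suppose $q/\log d\to\kappa\in[0,\infty)$, and fix $s>s_*$ with $\kappa s<4-\alpha$. For every $\eta>0$, w.h.p.*
$$N_d(\Lambda(s))\ge d^{(4-\alpha-\kappa s)/2-\eta}.$$

3. *If $\alpha<3$, then for every $\epsilon>0$ there is $c>0$ such that $\liminf\mathbb P\{\|M_d\|\ge ct_d^2\}\ge1-\epsilon$.*

*Conversely, the following hold for gates of dimension $q$.*

4. *If $\alpha\ge3$, some admissible sequence has $\|M_d\|/\Lambda(s_d)\to1$ in probability. Under the hypotheses of (2), the same sequence has $\log N_d(\Lambda(s))/\log d\to(4-\alpha-\kappa s)/2$ in probability.*

5. *If $\alpha<3$ and $\pi<1$, some admissible sequence has $\|M_d\|=O_{\mathbb P}(t_d^2)$.*

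6. *If $s_*>0$, there is $C=C(\alpha,s_*)$ such that, whenever $q\ge C\log d$, some admissible sequence has $\|M_d\|\to\lambda_+$ in probability.*

Since $\Lambda(s_d)\to\lambda_+$ exactly when $\limsup s_d\le s_*$, parts (1) and (4) give a sharp threshold.

**Corollary 2.2.** *Let $3\le\alpha<4$. An admissible sequence with $\|M_d\|\to\lambda_+$ in probability exists if and only if*

$$\liminf_{d\to\infty}\frac{q_d}{\log d}\ge\frac{4-\alpha}{s_*},\tag{2.7}$$

*where the right side is infinite if $s_*=0$.*

In the proofs, $x=(x_1,\dots,x_d)$ is a generic sample, $b$ its label and $T$ its weight. The rows of $L$ are $L_j\in\mathbb R^q$, so that $\sum_j|L_j|^2=q$. Constants never depend on $d$, $q$ or $L$, and $d$ is taken sufficiently large. Call an entry *large* if its modulus exceeds $\tau_d=\sqrt d/\log^3d$, and put $K=\lceil12/\beta\rceil$. Since $\mathbb P\{|\xi|>y\}\le Cy^{-\alpha}$, any $O(d)$ independent copies of $\xi$ satisfy

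$$\mathbb P\{\text{more than $K$ are large}\}\le(Cd^{-\beta}\log^{12}d)^{K+1}\le d^{-10}.\tag{2.8}$$

## 3. A shift inequality for projections

Adding $y$ to $x_i$ translates $L^{\mathsf T}x$ by $yL_i$. We bound the probability that an arbitrary Borel set can lose under this translation. Shift inequalities for product measures were studied by Bobkov [5]. To obtain the Gaussian constant we realize the translation by a nonconstant vector field, as in the variational formula for the Fisher information of a marginal [1]. Write $\rho=f'/f$, applied coordinatewise to vectors.

**Lemma 3.1.** *Let $a:\mathbb R^q\to[0,1]$ be Borel, let $v\in\mathbb R^q$, and suppose that $p(r)=\mathbb Ea(L^{\mathsf T}x+rv)$ has $p(0)>0$. Let $B:\mathbb R^d\to\mathbb R^d$ be bounded and $C^1$, with bounded derivative and $L^{\mathsf T}B\equiv v$. Suppose that $\operatorname{div}B(x)+\langle B(x),\rho(x)\rangle=Z+R$, where, for some $\sigma>0$ and $Y\in(0,\infty]$,*

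$$\mathbb Ee^{\theta Z}\le e^{\theta^2\sigma^2/2}\quad(0\le\theta\le\sqrt{2Y}/\sigma),\qquad\mathbb E(|R|-1)_+\le e^{-Y}.$$

*If $Y_1:=\frac12\big(\sqrt{1-2\log p(0)}+\sigma+2\big)^2\le Y$, then $p(1)\ge e^{-Y_1}$.*

*Proof.* For smooth compactly supported $a$, the condition $L^{\mathsf T}B=v$ and integration by parts give

$$p(r_2)-p(r_1)=-\int_{r_1}^{r_2}\mathbb E[a(L^{\mathsf T}x+rv)(Z+R)]\,dr.$$

Both sides are integrals of $a$ against finite signed measures, so the identity holds for all bounded Borel $a$. Since $L^{\mathsf T}x$ has a positive density, $p>0$, and $y=-\log p$ is locally Lipschitz.

Abbreviate $a(L^{\mathsf T}x+rv)$ by $a$. Jensen's inequality for the measure $a\,d\mathbb P/p$ gives

$$\theta\,\mathbb E[aZ]/p\le\theta^2\sigma^2/2+y.$$

While $y\le Y$ we may optimize over $\theta$, and we also have $\mathbb E[aR]/p\le2$. Hence, almost everywhere on this range,

$$y'\le\sigma\sqrt{2y}+2\le(\sigma+2)\sqrt{2y+1}.$$

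Integration gives $y(r)\le Y_1-1/2$ for $r\in[0,1]$, up to the first time $y$ reaches $Y$. By continuity it never does. ∎

Take $B=Lv$, $R=0$ and $Y=\infty$. Hoeffding's lemma permits $\sigma=J|v|$, so

$$\mathbb Ea(L^{\mathsf T}x)\ge p_0\quad\Longrightarrow\quad\mathbb Ea(L^{\mathsf T}x+v)\ge e^{-C(1+|v|^2)},\qquad C=C(J,p_0).\tag{3.1}$$

The next statement sharpens the constant, with no delocalization assumption on $L$.

**Proposition 3.2.** *Fix $p_0,\eta\in(0,1)$ and $C_0>0$. For all large $d$ and every $L$ with $q\le C_0\log d$, there is $I\subset[d]$ with $|I|\ge\eta d/24$ and the following property. If $a:\mathbb R^q\to[0,1]$ is Borel, $\mathbb Ea(L^{\mathsf T}x)\ge p_0$, $i\in I$ and $qy^2\le2d\log d$, then*

$$\mathbb Ea(L^{\mathsf T}x+yL_i)\ge d^{-\eta}\exp\Big(-\frac{qy^2}{2d}\Big).\tag{3.2}$$

*Proof.* Put $\epsilon=\eta/8$.

*Step 1: an approximate Stein kernel.* Approximating the identity in $L^2(f)$, choose an odd, continuous, compactly supported $\omega$ with $\mathbb E[\xi\omega(\xi)]=1$ and $\mathbb E\omega(\xi)^2\le1+\epsilon$. Define

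$$k(t)=\frac1{f(t)}\int_t^\infty\omega(u)f(u)\,du.$$

Then $k$ is $C^1$ and compactly supported, $\mathbb Ek(\xi)=1$, and $k'+k\rho=-\omega$. Since $\omega(\xi)$ is bounded and centred, there is $\theta_0>0$ such that

$$\mathbb Ee^{\theta\omega(\xi)}\le e^{(1+\epsilon)^2\theta^2/2}\qquad(|\theta|\le\theta_0).\tag{3.3}$$

*Step 2: the set $I$.* Let $H=\{j:|L_j|>\log^{-4}d\}$, so that $|H|\le q\log^8d$. Put $w_j=J^{-2}$ on $H$ and $w_j=1$ elsewhere. The matrix $Q=\sum_jw_jL_jL_j^{\mathsf T}$ satisfies $Q\succeq J^{-2}I_q$ and $\sum_{i\notin H}L_i^{\mathsf T}Q^{-1}L_i\le q$. Therefore

$$I=\{i\notin H:L_i^{\mathsf T}Q^{-1}L_i\le(1+\epsilon)q/d\}$$

has at least $d-|H|-d/(1+\epsilon)\ge\epsilon d/3$ elements.

For $i\in I$, set $v=yL_i$ and $u_j=w_jL_j^{\mathsf T}Q^{-1}v$. Then $L^{\mathsf T}u=v$ and

$$\sum_j\frac{u_j^2}{w_j}=v^{\mathsf T}Q^{-1}v\le(1+\epsilon)\frac{qy^2}d,\qquad\max_{j\notin H}|u_j|\le C\log^{-7/2}d.\tag{3.4}$$

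The last bound uses $|Q^{-1}v|^2\le J^2v^{\mathsf T}Q^{-1}v\le4J^2\log d$.

*Step 3: the vector field.* Let $U_j(x)=\mathbf 1_{\{j\notin H\}}u_j(k(x_j)-1)$ and

$$B(x)=u+(I_d-LL^{\mathsf T})U(x).$$

Then $L^{\mathsf T}B\equiv v$, and $\operatorname{div}B+\langle B,\rho\rangle=Z+R$ with

$$Z=\sum_{j\in H}u_j\rho(x_j)-\sum_{j\notin H}u_j\omega(x_j),\qquad R=-\sum_{j\notin H}|L_j|^2u_jk'(x_j)-\langle L^{\mathsf T}U,L^{\mathsf T}\rho\rangle.$$

Take $Y=2\log d$ and $\sigma^2=1+(1+\epsilon)^3qy^2/d$. For $0\le\theta\le2\sqrt{\log d}$ and $j\notin H$, (3.4) gives $|\theta u_j|\le\theta_0$. Hoeffding's lemma on $H$ and (3.3) off $H$ therefore give

$$\log\mathbb Ee^{\theta Z}\le\frac{(1+\epsilon)^2\theta^2}2\sum_j\frac{u_j^2}{w_j}\le\frac{\theta^2\sigma^2}2.$$

The columns of $L$ are unit vectors. By Hoeffding's inequality, outside an event of probability $d^{-4}$, all coordinates of $L^{\mathsf T}\rho$ are $O(\log^{1/2}d)$ and all coordinates of $L^{\mathsf T}U$ are $O(\log^{-3}d)$. In that case $|R|\le Cq\log^{-5/2}d\le1$. Always $|R|\le d$, because $|U|=O(\sqrt{\log d})$ and $|\rho|\le J\sqrt d$. Thus $\mathbb E(|R|-1)_+\le e^{-Y}$. Finally,

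$$Y_1\le\frac{\sigma^2}2+O(\sqrt{\log d})\le\frac{qy^2}{2d}+\eta\log d\le Y,$$

and Lemma 3.1 applies. ∎

## 4. Large entries that keep their weight

Fix an admissible sequence and $\vartheta\in(0,1)$, and put $a(g)=\mathbb P\{h(b,g)>\vartheta\}$. Since $1\in\operatorname{supp}\mu$, we have $\mathbb Ea(L^{\mathsf T}x)\ge p_0>0$ for large $d$.

**Lemma 4.1** (One entry). *Let $s=s(d)$ be bounded away from zero, with $sq\le(4-\alpha)\log d$, and let $\mathcal I=[\sqrt{sd},2\sqrt{sd}]$. Let $\mathcal E$ be an event determined by $x$ such that $\mathbb P\{\mathcal E^c\mid x_i\in\mathcal I\}\le C/d$ for all but $o(d)$ indices $i$. Then, for every $\eta>0$ and all large $d$,*

$$\mathbb P\big(\mathcal E\cap\{T>\vartheta,\ \max_i|x_i|\ge\sqrt{sd}\}\big)\ge d^{-\beta-\eta}e^{-sq/2}.\tag{4.1}$$

*The required size of $d$ depends on $\mathcal E$ only through $C$ and the $o(d)$ bound.*

*Proof.* We may assume $\eta<\beta$. Let $y$ be independent and uniform on $[(1+\epsilon)\sqrt{sd},(1+2\epsilon)\sqrt{sd}]$. Choose the constant $\epsilon\le1/3$ so small that

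$$qy^2/d\le sq+(\eta/2)\log d\le2\log d.$$

Apply Proposition 3.2 with $\eta/4$. For $i\in I$, the vector $x^*=x+ye_i$ satisfies

$$\mathbb Ea(L^{\mathsf T}x^*)\ge d^{-\eta/2}e^{-sq/2}\ge d^{-1+\beta/2}.$$

By Chebyshev's inequality, $\mathbb P\{x_i^*\notin\mathcal I\}=O(1/d)$. The coordinate $x_i^*$ is independent of the others and has density at most $1/(\epsilon\sqrt{sd})$. By (2.1), the law of $x_i$ conditioned on $\mathcal I$ has density at least $c/\sqrt{sd}$ on $\mathcal I$. Hence

$$\mathbb P\{T>\vartheta\mid x_i\in\mathcal I\}\ge c\,d^{-\eta/2}e^{-sq/2}\gg1/d.$$

For at least $cd$ indices $i$, this bound persists, with a smaller constant, after intersecting with $\mathcal E$ and with the event that at most $K$ other coordinates are large. Multiply by $\mathbb P\{x_i\in\mathcal I\}\ge c(sd)^{-\alpha/2}$ and sum over these $i$. Each outcome is counted at most $K+1$ times. Since $s\le2\log d$, (4.1) follows. ∎

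**Lemma 4.2** (Two cancelling entries). *Let $\alpha<3$. There are $c,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and all large $d$ with $t:=\delta t_d\ge1$,*

$$\mathbb P\{T>\vartheta,\ \max_i|x_i|\ge t\sqrt d\}\ge c\,\delta^{-2\alpha}/d.\tag{4.2}$$

*Proof.* At least $d/2$ indices satisfy $|L_i|^2\le2q/d$. Choose $i,j$ uniformly among them and $y,y'$ uniformly in $[2t\sqrt d,3t\sqrt d]$, independently of each other and of $x$. Put

$$x^*=x+ye_i-y'e_j.$$

The vectors $yL_i$ and $y'L_j$ are i.i.d. and lie in the ball of radius $5t\sqrt q$. This ball can be partitioned into at most $(11t)^q$ sets of diameter at most $2\sqrt q$. By Cauchy–Schwarz, the two vectors fall in the same set with probability at least $(11t)^{-q}$. Thus (3.1) gives $\mathbb Ea(L^{\mathsf T}x^*)\ge(C_1t)^{-q}$ for a constant $C_1$. With $\delta_0=1/C_1$,

$$\mathbb Ea(L^{\mathsf T}x^*)\ge t_d^{-q}\ge d^{\alpha-3}.\tag{4.3}$$

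Let $\mathcal G$ be the event that $i\ne j$, that $|x_i|,|x_j|\le\sqrt d$, and that $x$ has at most $K$ large coordinates. Its complement has probability $O(1/d)=o(d^{\alpha-3})$. On $\mathcal G$, both $|x_i^*|$ and $|x_j^*|$ lie in $[t\sqrt d,4t\sqrt d]$, and $x^*$ has at most $K+2$ large coordinates.

Given $i\ne j$, the density of $x^*$ at such a point $w$ is at most

$$(t\sqrt d)^{-2}\prod_{r\ne i,j}f(w_r)\le C(t\sqrt d)^{2\alpha}\prod_rf(w_r).$$

At most $(K+2)^2$ pairs $(i,j)$ contribute at a given $w$, and each has probability at most $4/d^2$. Consequently

$$\tfrac12t_d^{-q}\le\mathbb E[a(L^{\mathsf T}x^*)\mathbf 1_{\mathcal G}]\le Cd^{\alpha-2}t^{2\alpha}\,\mathbb P\{T>\vartheta,\ \max_i|x_i|\ge t\sqrt d\}.$$

Since $t_d^{2\alpha+q}=d^{3-\alpha}$, this is (4.2). ∎

## 5. From large entries to outliers

We first control the diagonal of a spectral function under arbitrary dependence between weights and samples.

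**Lemma 5.1.** *Let $T_1,\dots,T_n\in[0,1]$ be any random weights whose empirical law tends to $\mu$ in probability, and let $W=n^{-1}\sum T_\ell X_\ell X_\ell^{\mathsf T}$. If $y\mapsto\varphi(y^2)$ is bounded and Lipschitz, then*

$$\frac1d\sum_{i=1}^d\Big(\varphi(W)_{ii}-\int\varphi\,d\nu\Big)^2\xrightarrow{\mathbb P}0.\tag{5.1}$$

*In particular, the spectral distribution of $W$ tends to $\nu$ in probability.*

*Proof.* For $r\in[0,1]^n$, let $\Phi(X,r)$ be the square root of the left side of (5.1), formed with weights $r_\ell^2$. A Lipschitz function acts on symmetric matrices as a Lipschitz map for the Frobenius norm. Applying this to the symmetric dilation of $n^{-1/2}X\operatorname{diag}(r)$ gives

$$|\Phi(X,r)-\Phi(X',r')|\le\frac Cd\big(\|X-X'\|_F+\|r-r'\|_\infty\|X'\|_F\big).\tag{5.2}$$

Write $\xi$ as a function of a standard Gaussian. Approximate that function within $\epsilon$ in $L^2$ by a centred Lipschitz function of variance one, and let $X'$ be the resulting matrix. W.h.p., $\|X-X'\|_F\le C\epsilon d$ and $\|X'\|_F\le Cd$.

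Put $\Psi(r)=\mathbb E\Phi(X',r)$. By Gaussian concentration,

$$\mathbb P\{\Phi(X',r)>\Psi(r)+\epsilon\}\le e^{-c_\epsilon d^2}.$$

The cube $[0,1]^n$ has an $\epsilon$-net in $\|\cdot\|_\infty$ of size $e^{O(d)}$. A union bound and (5.2) show that, w.h.p., $\Phi(X,r)\le\Psi(r)+C\epsilon$ for all $r$ simultaneously.

It remains to show that $\Psi(r)\to0$ along every deterministic sequence for which the empirical law of the $r_\ell^2$ tends to $\mu$. Each diagonal entry has variance $O(1/d)$ by the Gaussian Poincaré inequality. Since the rows are exchangeable, its mean is the expected normalized trace, which tends to $\int\varphi\,d\nu$ by [15]. Now let $\epsilon\downarrow0$. ∎

**Proof of Theorem 2.1(2).** Put $m=1/(1+s)$ and $z=\Lambda(s)=\zeta(m)>\lambda_+$. Choose $s'>s$ with $\kappa s'<4-\alpha$, so that $m(1+s')>1$. Reserve the first $n'=\lfloor n/\log d\rfloor$ samples and define

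$$W=\frac1n\sum_{\ell>n'}T_\ell X_\ell X_\ell^{\mathsf T},\qquad G=\varphi(W),\qquad\varphi(y)=\frac1{z-\min(y,\lambda_+)}.$$

Then $G\succ0$, $\|G\|\le C$ and $W-z\succeq-G^{-1}$. By Lemma 5.1 and (2.4), there is a deterministic $\epsilon_d\to0$ such that, w.h.p., $\operatorname{tr}G\ge(\phi m-\epsilon_d)d$ and $G_{ii}\ge\phi m-\epsilon_d$ for all but $\epsilon_dd$ indices. Condition on such a $W$. The reserved samples are independent of it.

*Step 1: a quadratic form.* Take $i$ with $G_{ii}\ge\phi m-\epsilon_d$, and condition on $x_i\in[\sqrt{s'd},2\sqrt{s'd}]$. Write $x=x_ie_i+x'$. Given $\epsilon>0$, choose $A$ with $\mathbb E[\xi^2\mathbf 1_{\{|\xi|\le A\}}]\ge1-\epsilon$. Obtain $\bar x$ from $x'$ by setting the coordinates of modulus above $A$ to zero. Since $G\succ0$,

$$x^{\mathsf T}Gx\ge G_{ii}x_i^2+2x_ie_i^{\mathsf T}Gx'+\bar x^{\mathsf T}G\bar x+2(x'-\bar x)^{\mathsf T}G\bar x.$$

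The second and fourth terms have mean zero, and the third has mean at least $(1-\epsilon)(\operatorname{tr}G-G_{ii})$. Each of these three terms has variance $O(d)$. For the fourth, this follows from symmetry, from $(x_j'-\bar x_j)\bar x_j=0$, and from $\|G\|_F^2=O(d)$.

By Chebyshev's inequality, $x^{\mathsf T}Gx\ge(m(1+s')-C\epsilon)n$ with conditional probability $1-O(1/d)$. Hence there are constants $\vartheta<1$ and $\gamma>0$ for which Lemma 4.1 applies, with $s'$, to

$$\mathcal E=\{\vartheta x^{\mathsf T}Gx\ge(1+\gamma)n\}.$$

Call a reserved sample *selected* if $Tx^{\mathsf T}Gx\ge(1+\gamma)n$ and $\max_i|x_i|\ge\sqrt{s'd}$. The selection probability $p_d$ satisfies

$$n'p_d\ge d^{(4-\alpha-\kappa s')/2-o(1)}.\tag{5.3}$$

The number of selected samples is binomial, so it equals $(1+o_{\mathbb P}(1))n'p_d$.

*Step 2: near orthogonality.* Let the columns of $U$ be the unit vectors $u=G^{1/2}x/|G^{1/2}x|$ of the selected samples. By sign symmetry and exchangeability,

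$$\mathbb E\big[xx^{\mathsf T}\mathbf 1_{\{\max_i|x_i|\ge\sqrt{s'd}\}}\big]=\delta_dI_d.$$

Here $\delta_d\to0$, because $\xi^2$ is integrable and the event has vanishing probability. Selected samples have $|G^{1/2}x|^2\ge n$. Thus $\Sigma=\mathbb E[uu^{\mathsf T}\mathbf 1_{\{\text{selected}\}}]$ satisfies $\|\Sigma\|\le C\delta_d/n$ and $\operatorname{tr}\Sigma=p_d$. It follows that

$$\mathbb E\|U^{\mathsf T}U-I\|_F^2\le(n')^2\operatorname{tr}\Sigma^2=o(n'p_d).$$

Hence $UU^{\mathsf T}$ has at least $(1-o_{\mathbb P}(1))n'p_d$ eigenvalues above $1/(1+\gamma)$. The definition of selection gives

$$G^{1/2}(M_d-z)G^{1/2}\succeq(1+\gamma)UU^{\mathsf T}-I_d.$$

Therefore $N_d(z)\ge(1-o_{\mathbb P}(1))n'p_d$. Taking $s'$ close to $s$ in (5.3) proves (2). ∎

**Proof of Theorem 2.1(1).** Passing to subsequences, assume $s_d\to s_\infty\in[0,\infty]$. If $s_\infty\le s_*$, the claim follows from the bulk law in Lemma 5.1. If $s_*<s_\infty<\infty$, apply (2) and let $s\uparrow s_\infty$.

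If $s_\infty=\infty$, apply Lemma 4.1 with $s=(1-\epsilon)s_d$ and $\mathcal E$ the sure event. The right side of (4.1) is $d^{-1+\epsilon(1-\beta)-\eta}$, which is much larger than $1/n$ for small $\eta$. So w.h.p. some sample realizes the event, and $\|M_d\|\ge\vartheta(1-\epsilon)s_dd/n$. Let $\epsilon\downarrow0$ and $\vartheta\uparrow1$. ∎

**Proof of Theorem 2.1(3).** Take $\vartheta=1/2$ and $\delta\le\delta_0$. When $\delta t_d\ge1$, Lemma 4.2 gives $\|M_d\|\ge\delta^2t_d^2d/(2n)$ with probability at least $1-\exp(-c\delta^{-2\alpha})$. When $\delta t_d<1$, the bulk law gives $\|M_d\|\ge\lambda_+/2\ge\lambda_+\delta^2t_d^2/2$ w.h.p. Choose $\delta$ small. ∎

## 6. Norm and tail estimates

Let $X^>$ retain the large entries of $X$ and vanish elsewhere. A subscript $\mathcal C\subset[n]$ sets the columns outside $\mathcal C$ to zero. By (2.8), w.h.p. every row and column has at most $K$ large entries. On this event Schur's test gives

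$$\|S\|\le K\max_{i,\ell}|S_{i\ell}|\quad\text{for every $S$ supported on the large entries.}\tag{6.1}$$

The expected number of large entries is $O(d^{1-\beta}\log^{12}d)$.

We use the spectrum universality theorem of Brailovskaya and van Handel [6, Section 2.2.1]. Let $Z=Z_0+\sum_jZ_j$ be a self-adjoint $N\times N$ matrix, where $Z_0$ is deterministic and the $Z_j$ are independent, centred and self-adjoint, with $\|Z_j\|\le R$. Let $Z'$ be Gaussian with the same mean and covariance. Then, with probability at least $1-Ne^{-t}$,

$$\big|\|Z\|-\|Z'\|\big|\le C\big(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big).\tag{6.2}$$

Here $\sigma^2=\|\mathbb E(Z-Z_0)^2\|$ and $\sigma_*^2=\sup_{|u|=|v|=1}\mathbb E|\langle u,(Z-Z_0)v\rangle|^2$. Combining this theorem with a resampling of the large entries follows Han [10]. The Gaussian comparison below is Gordon's [9].

**Lemma 6.1.** *We have $\|X-X^>\|=O_{\mathbb P}(\sqrt d)$. Moreover, let $T^0_\ell$ be i.i.d. with law $\mu$ and independent of $X$, and fix $s>0$. If $\mathcal C\subset[n]$ is determined by $X^>$ and $\|X^>_{\mathcal C}\|^2\le sd$ w.h.p., then*

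$$\Big\|\frac1n\sum_{\ell\in\mathcal C}T_\ell^0X_\ell X_\ell^{\mathsf T}\Big\|\le\Lambda(s)+o_{\mathbb P}(1).\tag{6.3}$$

*Proof.* Replace each large entry of $X$ by a fresh copy of $\xi$ conditioned not to be large. The resulting matrix $\widetilde X$ is independent of $X^>$ and has i.i.d. symmetric entries of variance $1-o(1)$. By (6.1), $\|X-X^>-\widetilde X\|\le K\tau_d$ w.h.p. With $S=X^>_{\mathcal C}$ and $D=\operatorname{diag}(T_\ell^0)$, it therefore suffices to bound $\|(\widetilde X+S)D^{1/2}\|$.

Condition on $S$ and $D$, and apply (6.2) to the symmetric dilation of $d^{-1/2}(\widetilde X+S)D^{1/2}$. The parameters are $\sigma=O(1)$, $\sigma_*=O(d^{-1/2})$ and $R=\log^{-3}d$. With $t=2\log d$, we may replace $\widetilde X$ by a standard Gaussian matrix $\Gamma$ at a cost $o_{\mathbb P}(\sqrt d)$. The same argument with $S=0$ and $D=I_n$ proves the first assertion.

For unit vectors $u\in\mathbb R^d$ and $v\in\mathbb R^n$, put $w=D^{1/2}v$. With independent standard Gaussian $\gamma_0\in\mathbb R$, $g\in\mathbb R^d$ and $\gamma\in\mathbb R^n$, compare the processes

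$$u^{\mathsf T}(\Gamma+S)w+\gamma_0|w|\qquad\text{and}\qquad u^{\mathsf T}(|w|g+Sw)+\gamma^{\mathsf T}w.$$

Their means and variances agree. The covariance of the first exceeds that of the second by $(1-u^{\mathsf T}u')(|w||w'|-w^{\mathsf T}w')\ge0$. By Slepian's lemma, the supremum of the first is stochastically dominated by

$$\sup_v\big\{\big||w|g+Sw\big|+\gamma^{\mathsf T}w\big\}.$$

Let $\mathcal J$ index the nonzero columns of $S$, so that $|\mathcal J|=o_{\mathbb P}(d)$. Put $c_\ell=(1+s\mathbf 1_{\{\ell\in\mathcal J\}})T^0_\ell$ and $A^2=\sum_\ell c_\ell v_\ell^2$. Since $\|S\|_F^2\le sd|\mathcal J|$ w.h.p., we have $|S^{\mathsf T}g|=o_{\mathbb P}(d)$. Thus, uniformly in $v$,

$$\big||w|g+Sw\big|^2\le d\,(A^2+o_{\mathbb P}(1)).$$

Fix $0<m<1/(1+s)$. By Cauchy–Schwarz,

$$(\gamma^{\mathsf T}w)^2\le dV(1-mA^2),\qquad V=\frac1d\sum_\ell\frac{T_\ell^0\gamma_\ell^2}{1-mc_\ell}\xrightarrow{\mathbb P}\phi\int\frac{t\,\mu(dt)}{1-mt}.$$

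A second application gives $\big(A+\sqrt{V(1-mA^2)}\big)^2\le1/m+V$. The left side of (6.3) is therefore at most $\zeta(m)+o_{\mathbb P}(1)$. Optimize over $m$. ∎

We also need two estimates of Fuk–Nagaev type.

**Lemma 6.2.** *Let $q\le\log^2d$, and let $\xi_j$ be independent copies of $\xi$.*

(a) *Fix $\epsilon\in(0,1)$. If $\Sigma$ is a sum of at most $\lceil d/q\rceil$ of the $\xi_j$ and $0<qr\le\log^{5/2}d$, then*
$$\mathbb P\{|\Sigma|\ge r\sqrt d\}\le C_\epsilon d^{-\beta}r^{-\alpha}/q+2e^{-(1-\epsilon)qr^2/2}.$$

(b) *Let $\Sigma=\sum_j\xi_j\theta_j$ have at most $d$ terms, where the $\theta_j$ are uniform on $S^{q-1}$ and all variables are independent. There is $C_2$ such that, for $r^2\ge C_2(1+q^{-1}\log d)$,*
$$\mathbb P\{|\Sigma|\ge r\sqrt d\}\le Cd^{-\beta}r^{-\alpha}+2d^{-10}.$$

*Proof.* Outside an event of probability $d^{-10}$, at most $K$ terms are large. Their sum can then have modulus at least $\epsilon'r\sqrt d$ only if one of them has modulus at least $\epsilon'r\sqrt d/K$. A union bound gives the polynomial terms, with $\epsilon'=\epsilon/4$ in (a) and $\epsilon'=1/2$ in (b). In (a) this term absorbs $d^{-10}$.

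The remaining terms are symmetric and bounded by $\tau_d$. In (a) their total variance is at most $\lceil d/q\rceil$, and $\tau_dr\sqrt d=o(d/q)$. Bernstein's inequality gives the exponential term. In (b) their total variance in any fixed direction is at most $d/q$. Bernstein's inequality on a $1/2$-net of the sphere gives the bound $5^q\exp(-c\min\{qr^2,r\log^3d\})$, which is at most $d^{-10}$ for large $C_2$. ∎

## 7. Gates attaining the bounds

Replacing $q$ by $\min(q,\lfloor\log^2d\rfloor)$ changes $\Lambda(s_d)$ and $t_d$ by factors $1+o(1)$. We therefore assume $q\le\log^2d$. Each construction has the form

$$T=T^0\,\mathbf 1_{\{x\text{ is accepted}\}},$$

where $T^0$ is a function of the label. Unless stated otherwise, $T^0$ has law $\mu$.

### 7.1. Block sums: proof of (4)

As in a count sketch [7], partition $[d]$ into $q$ blocks of size at most $\lceil d/q\rceil$. Accept $x$ if every block sum has modulus at most $r_0\sqrt d$, where $r_0=q^{-1/2}\log^{1/4}d$. By Lemma 6.2(a), the rejection probability is at most

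$$Cd^{-\beta}r_0^{-\alpha}+2qe^{-\sqrt{\log d}/4}=o(1).$$

So the sequence is admissible, and only upper bounds remain to be proved.

Suppose that $r\ge c$, $qr^2\ge c\log d$ and $qr=O(\log^2d)$. Then $r_0=o(r)$. If $|x_i|>r\sqrt d$, acceptance requires the rest of its block to have a sum of modulus at least $(r-r_0)\sqrt d$. Hence, for fixed $\epsilon\in(0,1)$ and any such value of $x_i$,

$$\mathbb P\{x\text{ is accepted}\mid x_i\}\le Cd^{-\beta}r^{-\alpha}/q+2e^{-(1-\epsilon)qr^2/2}.\tag{7.1}$$

Let $Z_d(r)$ count the accepted samples with an entry of modulus above $r\sqrt d$. Since $\alpha\ge3$,

$$\mathbb EZ_d(r)\le\frac{Cd^{3-\alpha}}{qr^{2\alpha}}+Cd^{1-\beta}e^{-(1-\epsilon)qr^2/2}=o(1)+Cd^{1-\beta}e^{-(1-\epsilon)qr^2/2}.\tag{7.2}$$

In particular, $Z_d(r)=0$ w.h.p. if $\liminf r^2/s_d>1$.

A *collision at level $u$* is a pair of entries of $X$ in one row or one column, both of modulus above $u\sqrt d$. The expected number of collisions is $O(d^{3-\alpha}u^{-2\alpha})$. By passing to subsequences, it suffices to consider two cases.

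*Case $s_d\to\infty$.* Fix $\eta\in(0,1)$ and take $r^2=(1+\eta)s_d$. W.h.p., $Z_d(r)=0$ and there is no collision at level $\eta r$. In the set $\mathcal A$ of accepted columns, the entries above that level then form a matrix of norm at most $r\sqrt d$. Applying (6.1) to the other large entries gives $\|X^>_{\mathcal A}\|\le(1+K\eta)r\sqrt d$. By the first assertion of Lemma 6.1,

$$\|M_d\|\le(1+K\eta+o_{\mathbb P}(1))^2(1+\eta)\,s_d/\phi.$$

Let $\eta\downarrow0$. For the count, apply (6.3) to the columns with no large entry. For $z>\lambda_+$ it follows that, w.h.p., $N_d(z)$ is at most the number of large entries, hence at most $d^{1-\beta+o(1)}$. This is the required bound for $\kappa=0$.

*Case $s_d\to s_\infty<\infty$.* Now $q\ge c\log d$. Fix constants $0<\eta<r$. The expected number of collisions at level $\eta$ is $O(1)$, and those inside a single block of one sample contribute $O(1/q)$. For any other collision, condition on its two entries. By (7.1) with $\eta$ in place of $r$, each sample involved is accepted with probability $o(1)$, uniformly. Thus w.h.p. no accepted sample takes part in a collision.

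Let $\mathcal C$ consist of the samples that take part in no collision and have no entry of modulus above $r\sqrt d$. This set is determined by $X^>$, and $\|X^>_{\mathcal C}\|\le(r+K\eta)\sqrt d$ w.h.p. Moreover, w.h.p. it contains all but $Z_d(r)$ accepted samples. Lemma 6.1 with $\eta$ small, and interlacing, give

$$N_d(z)\le Z_d(r)\quad\text{w.h.p., for each fixed }z>\Lambda(r^2).\tag{7.3}$$

Taking $r^2\downarrow s_\infty$ proves the norm bound. Taking $z=\Lambda(s)$ and $r^2\uparrow s$, and applying Markov's inequality to (7.2), proves the count. ∎

### 7.2. Spherical projections: proof of (5)

For unit vectors $\theta_1,\dots,\theta_d\in\mathbb R^q$, accept $x$ if

$$\Big|\sum_jx_j\theta_j\Big|\le\varrho\sqrt d,\qquad\varrho=(1-\pi)^{-1/2}.$$

By Markov's inequality, the acceptance probability $p$ is at least $\pi$ for every choice of the $\theta_j$. Give $T^0$ the law $(1-\pi/p)\delta_0+p^{-1}\mu|_{(0,1]}$. Then $T$ has law exactly $\mu$.

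Now choose the $\theta_j$ independently and uniformly. Let $t=At_d$ with $A\ge A_0\ge2\varrho$. Since $t_d^2\ge1+cq^{-1}\log d$, Lemma 6.2(b) applies with $r=t/2$ when the constant $A_0$ is large.

At radius $r\ge t$, the vector $x_i\theta_i/\sqrt d$ has density

$$\frac{2\sqrt d\,f(r\sqrt d)}{|S^{q-1}|\,r^{q-1}}\le\frac{Cd^{-\alpha/2}t^{-\alpha-q}}{|S^{q-1}|}.$$

Given the other terms, acceptance confines this vector to a ball of volume $|S^{q-1}|\varrho^q/q$. If $|x_i|\ge t\sqrt d$, acceptance also forces $|\sum_{j\ne i}x_j\theta_j|\ge t\sqrt d/2$.

Let $P_A(\theta)$ be the conditional probability that some accepted sample has an entry of modulus at least $At_d\sqrt d$. Summing over the $nd$ entries gives, uniformly in $A\ge A_0$,

$$\mathbb EP_A(\theta)\le Cd^{2-\alpha/2}t^{-\alpha-q}\varrho^q\big(d^{-\beta}t^{-\alpha}+d^{-10}\big)\le CA^{-\alpha}.$$

Thus $\sum_{j\ge0}2^jP_{2^jA_0}(\theta)$ has bounded expectation. For each $d$, fix a choice of $\theta$ at which this sum is at most its expectation. For these deterministic gates, the largest entry of an accepted sample is $O_{\mathbb P}(t_d\sqrt d)$. By (6.1) and Lemma 6.1, $\|M_d\|=O_{\mathbb P}(t_d^2)$. ∎

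### 7.3. Gaussian projections: proof of (6)

Fix $\eta\in(0,1)$ with $(K\eta)^2\le s_*$. Let $\Gamma$ be a standard Gaussian $q\times d$ matrix, and use the Johnson–Lindenstrauss test that accepts $x$ if $|\Gamma x|^2\le(1+\eta^2/4)qd$. Given $x$, the variable $|\Gamma x|^2/|x|^2$ is $\chi^2_q$. The acceptance probability therefore tends to one.

Hoeffding's inequality for truncated squares shows that, outside an event of probability $de^{-cd}$, we have $\sum_{j\ne i}x_j^2\ge(1-\eta^2/2)d$ for every $i$. A sample with an entry of modulus above $\eta\sqrt d$ then has $|x|^2\ge(1+\eta^2/2)d$. It is accepted with probability at most $e^{-c(\eta)q}$, which is at most $d^{-2}$ when $q\ge C\log d$.

By averaging, we can fix deterministic matrices $\Gamma$ for which the gates are admissible and w.h.p. no accepted sample has such an entry. Apply Lemma 6.1 to the set of all samples without such an entry. By (6.1), this gives $\|M_d\|\le\Lambda(s_*)+o_{\mathbb P}(1)=\lambda_++o_{\mathbb P}(1)$. The bulk law gives the reverse inequality. This completes the proof of Theorem 2.1. ∎

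## 8. Mixtures and ReLU gates

Consider the model of [13] with its Gaussian noise vector replaced by $X_\ell$. There are finitely many classes, with deterministic means $\mu_1,\dots,\mu_k\in\mathbb R^d$, and i.i.d. class labels $b_\ell$ independent of $X$. For fixed $\lambda>0$ and Borel functions $h_b\ge0$, put

$$Y_\ell=\mu_{b_\ell}+\lambda^{-1/2}X_\ell,\qquad D_{\ell\ell}=h_{b_\ell}(L^{\mathsf T}X_\ell).$$

**Corollary 8.1.** *Assume (2.1) with $2<\alpha<4$. Suppose that $q=o(\log d)$ and that $\liminf\mathbb P\{D_{11}\ge\tau\}>0$ for some $\tau>0$. Then, for all fixed $z,\eta>0$, the matrix $n^{-1}\sum_\ell D_{\ell\ell}Y_\ell Y_\ell^{\mathsf T}$ has at least $d^{2-\alpha/2-\eta}$ eigenvalues above $z$ w.h.p.*

*Proof.* Put $T_\ell=\mathbf 1_{\{D_{\ell\ell}\ge\tau\}}$. Every subsequence has a further subsequence along which these gates are admissible for a Bernoulli law with $\pi>0$. On the orthogonal complement of the means, the matrix dominates $(\tau/\lambda)M_d$ as a quadratic form. It therefore has at least $N_d(\lambda z/\tau)-k$ eigenvalues above $z$. Apply Theorem 2.1(2) with $\kappa=0$ and $s$ large. ∎

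This covers all weights in $\{0\}\cup[\tau,M]$ with active probability bounded away from zero, including ReLU gates. For this noise, the finite outlier count and the absence of spurious outliers in [13, Theorem 2.1(3)–(5)] fail for every such gate and every choice of summary directions.

## 9. Examples

### 9.1. Zero–one weights

Let $\mu=(1-\pi)\delta_0+\pi\delta_1$. Then

$$s_*=\sqrt{\phi\pi},\qquad\lambda_+=\frac{(1+\sqrt{\phi\pi})^2}\phi,\qquad\Lambda(s)=(1+s)\Big(\frac1\phi+\frac\pi s\Big)\quad(s>s_*).$$

The threshold (2.7) is $(4-\alpha)/\sqrt{\phi\pi}$. For $\phi=2$ and $\pi=1/2$ the bulk edge is $2$, and Theorem 2.1 gives the following values for normalized Student noise.

| Tail index | Dimension $q$ | Smallest attainable norm |
|---|---|---|
| $5/2$ | $1$ | of order $d^{1/6}$ |
| $3$ | $1$ | $(\tfrac12+o(1))\log d$ |
| $3$ | $\sim\kappa\log d$, $0<\kappa<1$ | $(1+\kappa)^2/(2\kappa)+o(1)$ |
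| $3$ | $\sim\kappa\log d$, $\kappa\ge1$ | $2+o(1)$ |

### 9.2. Lattice noise

A tail condition alone does not imply the lower bounds. Let $\xi$ be symmetric and lattice valued, with variance one and tail index $\alpha\in(2,4)$. Take $q=1$ and let $L$ have rationally independent entries. Then $L^{\mathsf T}x$ determines $x$, so an admissible gate can reject exactly the samples that contain a large entry. Lemma 6.1 uses only symmetry, the variance and the upper tail bound. It gives $\|M_d\|\le\lambda_++o_{\mathbb P}(1)$ with a single projection.

## References

[1] S. Artstein, K. Ball, F. Barthe, and A. Naor, *Solution of Shannon's problem on the monotonicity of entropy*, Journal of the American Mathematical Society **17** (2004), 975–982.

[2] A. Auffinger, G. Ben Arous, and S. Péché, *Poisson convergence for the largest eigenvalues of heavy tailed random matrices*, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques **45** (2009), 589–610.

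[3] Z. D. Bai, J. W. Silverstein, and Y. Q. Yin, *A note on the largest eigenvalue of a large dimensional sample covariance matrix*, Journal of Multivariate Analysis **26** (1988), 166–168.

[4] G. Ben Arous, R. Gheissari, J. Huang, and A. Jagannath, *Local geometry of high-dimensional mixture models: Effective spectral theory and dynamical transitions*, 2025, arXiv:2502.15655.

[5] S. G. Bobkov, *The size of singular component and shift inequalities*, Annals of Probability **27** (1999), 416–431.

[6] T. Brailovskaya and R. van Handel, *Universality and sharp matrix concentration inequalities*, Geometric and Functional Analysis **34** (2024), arXiv:2201.05142.

[7] M. Charikar, K. Chen, and M. Farach-Colton, *Finding frequent items in data streams*, Theoretical Computer Science **312** (2004), 3–15.

[8] S. Diaconu, *More limiting distributions for eigenvalues of Wigner matrices*, Annals of Probability **51** (2023).

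[9] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel Journal of Mathematics **50** (1985), 265–289.

[10] Y. Han, *Deformed Fréchet law for Wigner and sample covariance matrices with tail in crossover regime*, 2024, arXiv:2402.05590.

[11] T. S. Jayram and D. P. Woodruff, *Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error*, ACM Transactions on Algorithms **9** (2013).

[12] S. Péché, *Limiting ESD for a weighted sample covariance matrix*, 2026, arXiv:2610.40368.

[13] S. Petkov, *Spectral outliers of self-coupled covariance matrices with exact zero weights*, 2026, hexagon:2611.00662v1.

[14] E. Rebrova and R. Vershynin, *Norms of random matrices: local and global problems*, Advances in Mathematics **324** (2018), 40–83.

[15] J. W. Silverstein and Z. D. Bai, *On the empirical distribution of eigenvalues of a class of large dimensional random matrices*, Journal of Multivariate Analysis **54** (1995), 175–192.

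[16] J. W. Silverstein and S.-I. Choi, *Analysis of the limiting spectral distribution of large dimensional random matrices*, Journal of Multivariate Analysis **54** (1995), 295–309.
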